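# A Short Proof of the Berger–Levenshtein Bounds for Two-Stage Disjunctive Testing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $E(n,p)$ be the least expected number of tests in two-stage pool testing of $n$ items, each active independently with probability $p$, when the tests are error-free and the second stage tests the unresolved items individually. Berger and Levenshtein determined $E(n,p)$ up to explicit constant factors in four regimes of the form $p=n^{-1+\delta+o(1)}$, $-1<\delta<1$. We give a short, self-contained proof of their theorem. An application of Jensen's inequality replaces linear programming, and all four upper bounds follow by substitution into one inequality with a single free parameter. Every lower bound keeps at least its original constant, and every upper bound is multiplied by $e/4<1$.

**Index Terms**—Bloom filters, disjunctive testing, Jensen's inequality, pool testing, random selection, two-stage algorithms.

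## I. INTRODUCTION

In pool testing, which goes back to Dorfman [7], an unknown set of *active* items must be found by asking whether chosen subsets, or *pools*, contain an active item. A two-stage algorithm tests a fixed family of pools and then tests individually each item whose status remains open. We assume throughout that all answers are correct.

Knill [10] showed that such algorithms need on the order of $(\ln n)^2/\ln\ln n$ tests on average when each of $n$ items is active independently with probability $p=1/n$. Berger and Levenshtein [3, Theorem 4] found the order of growth, with explicit constants, in four regimes of $p=p(n)$. Mézard and Toninelli [12] later improved the constants for $p=n^{-\beta}$, $0<\beta<1$, and found the exact constant for $\beta<1/2$. Their results do not give the bounds of [3] in the other three regimes.

The difficult ingredient of [3] is an inequality for covering operators, quoted there without proof. Levenshtein [11] obtained it by averaging and linear programming, and Knill [10] had obtained a weaker form by linear programming duality. We prove the case that is needed in a few lines. The starting point is the counting argument of Carter et al. [5] for approximate membership testers (see also [6, Appendix C]), which is familiar from list-decoding superimposed codes as well [8]. Jensen's inequality converts this count into the required mean value with no loss. Related averaging arguments occur in lower bounds for membership filters, for example in [2].

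For the upper bounds we place each item in a fixed number of pools drawn with replacement. This is Bloom's construction [4], studied for pool testing in [9]; a close variant is used in [12]. We analyze it by the standard comparison of a moment with the moment generating function, as in [1].

These tools are all known. Our contribution is the short route they give to the whole theorem. Section II fixes the notation and describes the plan.

## II. TWO-STAGE ALGORITHMS AND THE FOUR REGIMES

Let $n\ge2$ and $0<p<1$. The set $X\subseteq\{1,\dots,n\}$ of active items contains each item independently with probability $p$. The first stage is given by a binary $m\times n$ matrix $A$, whose $j$th column we regard as the set $B_j\subseteq\{1,\dots,m\}$ of pools containing item $j$. This stage reveals the *syndrome* $S$, and hence the set $\bar X$, defined by

$$S=\bigcup_{j\in X}B_j,\qquad \bar X=\{j: B_j\subseteq S\}\supseteq X .$$

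Items outside $\bar X$ are inactive. An item $j\in\bar X$ is *positive* if the union of the $B_i$ over $i\in\bar X\setminus\{j\}$ differs from $S$. Such an item is active, since otherwise $X\subseteq\bar X\setminus\{j\}$. The other items of $\bar X$ are *unresolved* and are tested in the second stage. Their number $u(A,X)$ therefore satisfies

$$|\bar X|-|X|\le u(A,X)\le|\bar X|. \tag{1}$$

As in [3], we study

$$E(n,p)=\min_A\bigl(m+\mathbb E\,u(A,X)\bigr),$$

where $A$ ranges over all binary matrices with $n$ columns.

We recall Shannon's bound [13], together with its proof.

**The Information-Theoretic Bound.** *Every adaptive pool testing algorithm that always determines $X$ makes at least $np\log_2(1/p)$ tests on average.*

*Proof:* We may assume that the algorithm is deterministic. Suppose it makes $\ell(X)$ tests on $X$. The strings of answers form a binary prefix code, so $\sum_X2^{-\ell(X)}\le1$. By Jensen's inequality, $\mathbb E\log_2\bigl(2^{-\ell(X)}/P(X)\bigr)\le0$, where $P(X)$ is the probability of the set $X$. Since $P(X)\le p^{|X|}$, the bound follows. ∎

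From now on we write

$$L=\ln n,\qquad \lambda=np,\qquad r=\ln(L/\lambda).$$

All limits are taken as $n\to\infty$, and $f\lesssim g$ means $\limsup f/g\le1$. For constants $0<\alpha<1$, $c>0$ and $0<\beta<1$, the regimes of [3] are:

- **(a)** $\ln\lambda/L\to-\alpha$;
- **(b)** $\ln\lambda/L\to0$ and $\lambda/L\to0$;
- **(c)** $\lambda=cL$;
- **(d)** $\ln p/L\to-\beta$.

Thus $r\sim\alpha L$ in (a), while $r\to\infty$ and $r=o(L)$ in (b). For regime (c), define $\mu_1,\mu_2>c$ by

$$1+\mu_j-c=j\,\mu_j\ln(\mu_j/c),\qquad j=1,2. \tag{2}$$

Each root exists and is unique, because $1+x-c-jx\ln(x/c)$ decreases strictly from $1$ to $-\infty$ on $x\ge c$.

Section III proves the upper bounds and Section IV the lower bounds. Section V combines them and compares the result with [3].

## III. UPPER BOUNDS BY RANDOM SELECTION

**Lemma 1.** *For all $n\ge2$, $0<p<1$ and $t>0$,*

$$E(n,p)\le\frac e4\cdot\frac{\bigl(L+\lambda(e^t-1)+2\bigr)^2}{t}+\lambda+2. \tag{3}$$

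*Proof:* Put

$$w=\Bigl\lceil \tfrac12\bigl(L+\lambda(e^t-1)\bigr)\Bigr\rceil,\qquad m=\lceil ew^2/t\rceil .$$

Let each item choose $w$ of the $m$ pools uniformly, with repetitions allowed. All choices are independent of each other and of $X$.

Fix $X$ and the choices of the active items. Then $|S|\le w|X|$, so a given inactive item lies in $\bar X$ with probability

$$\Bigl(\frac{|S|}m\Bigr)^w\le e^{-w}\Bigl(\frac{t|X|}{w}\Bigr)^w\le e^{t|X|-2w},$$

where the last step uses $x\le e^{x-1}$. Also $\mathbb E\,e^{t|X|}=(1+p(e^t-1))^n\le e^{\lambda(e^t-1)}$. Averaging over both $X$ and $A$ gives

$$\mathbb E|\bar X|\le\lambda+e^{L+\lambda(e^t-1)-2w}\le\lambda+1.$$

By (1), some matrix $A$ has $\mathbb E\,u(A,X)\le\lambda+1$. Hence $E(n,p)\le m+\lambda+1$, which implies (3). ∎

**Theorem 1.** *We have $E(n,p)\lesssim\frac e4\,U$, where*

$$U=\begin{cases}
L^2/r&\text{in regimes (a) and (b)},\\
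\mu_1^2\ln(\mu_1/c)\,L^2&\text{in regime (c)},\\
4\lambda L&\text{in regime (d)}.
\end{cases}$$

*Proof:* In every case $\lambda+2=o(U)$. In (a) and (b) this follows from $\lambda=Le^{-r}$, $r\to\infty$ and $r=O(L)$. By (3), it remains to choose $t>0$ so that $h=L+\lambda(e^t-1)$ satisfies $h^2/t\sim U$.

In (a) and (b), take $t=r-\ln r\sim r$. Then $\lambda e^t=L/r=o(L)$, so $h\sim L$.

In (c), take $t=\ln(\mu_1/c)$. Then $h=(1+\mu_1-c)L=\mu_1tL$ by (2).

In (d), take $t=L/\lambda$. Then $t\to0$, so $h\sim2L$. ∎

## IV. UNIVERSAL BOUNDS BY CONVEXITY

The next statement is the consequence of Levenshtein's inequality [11] that is used in [3]; see [3, (36)].

**Lemma 2.** *For every binary $m\times n$ matrix and every integer $k$, $1\le k\le n$,*

$$\mathbb E\bigl(|\bar X|\ \big|\ |X|=k\bigr)\ge n\,2^{-m/k}.$$

*Proof:* Condition on $|X|=k$, so that $X$ is a uniform $k$-set. The set $\bar X$ is a function of the syndrome, so it takes at most $2^m$ values. Each value $Y$ has $|Y|\ge k$ and

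$$\Pr(\bar X=Y)\le\Pr(X\subseteq Y)=\prod_{i=0}^{k-1}\frac{|Y|-i}{n-i}\le\Bigl(\frac{|Y|}n\Bigr)^k .$$

Since $y\mapsto y^{-k}$ is convex for $y>0$,

$$\Bigl(\frac n{\mathbb E|\bar X|}\Bigr)^k\le\sum_Y\Pr(\bar X=Y)\Bigl(\frac n{|Y|}\Bigr)^k\le2^m. \qquad ∎$$

Write $E=E(n,p)$ and $P_k=\Pr(|X|=k)$. An optimal matrix has $m\le E$ and, by (1), $\mathbb E|\bar X|\le E+\lambda$. Lemma 2 thus gives $E+\lambda\ge P_k\,n2^{-E/k}$, that is,

$$E\ge k\log_2\frac{nP_k}{E+\lambda},\qquad 1\le k\le n. \tag{4}$$

**Theorem 2.** *Let $\gamma(\alpha)$ be the maximum of $k(1-k\alpha)$ over integers $k\ge1$. Then*

$$E(n,p)\gtrsim\begin{cases}
\gamma(\alpha)\log_2n&\text{in regime (a)},\\
(\log_2e)\,L^2/(4r)&\text{in regime (b)},\\
\mu_2^2\log_2(\mu_2/c)\,L^2&\text{in regime (c)}.
\end{cases}$$

*Proof:* In these regimes $\lambda=O(L)$, and $E+\lambda=O(L^2)$ by Theorem 1. For integers $k\ge1$ with $k=O(L)$, both $k^2/n$ and $np^2$ tend to zero, so

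$$P_k\ge\frac{\lambda^k}{k!}\Bigl(1-\frac kn\Bigr)^k(1-p)^n\sim\frac{\lambda^ke^{-\lambda}}{k!}.$$

Using $k!\le ek(k/e)^k$, we obtain from (4)

$$E\ge(\log_2e)\,k\,\bigl(D-o(L)\bigr),\qquad\text{where}\quad D=L+k-\lambda-k\ln(k/\lambda). \tag{5}$$

In (a), take a fixed $k$ attaining $\gamma(\alpha)$. Then $D=(1-k\alpha+o(1))L$.

In (b), take $k=\lfloor L/(2r)\rfloor\sim L/(2r)$. For large $n$ we have $1\le k\le L$, so $k\ln(k/\lambda)\le kr\le L/2$. Hence $D\ge L/2-o(L)$.

In (c), take $k=\lfloor\mu_2L\rfloor$. By (2), $D/L\to1+\mu_2-c-\mu_2\ln(\mu_2/c)=\mu_2\ln(\mu_2/c)$.

Substitution in (5) gives the three bounds. ∎

## V. ASYMPTOTICS OF THE MINIMUM EXPECTED NUMBER OF TESTS

We now collect the bounds in terms of $n$ and $p$.

**Theorem 3.** *Let $0<\alpha<1$, $c>0$ and $0<\beta<1$ be fixed, let $\mu_1,\mu_2$ be given by (2) and $\gamma(\alpha)$ by Theorem 2, and let $n\to\infty$.*

*(a) If $\ln(np)/\ln n\to-\alpha$, then*

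$$\gamma(\alpha)\log_2n\ \lesssim\ E(n,p)\ \lesssim\ \frac e4\cdot\frac{\ln n}\alpha .$$

*(b) If $\ln(np)/\ln n\to0$ and $np/\ln n\to0$, then*

$$\frac{\log_2e}4\cdot\frac{(\ln n)^2}{\ln\frac{\ln n}{np}}\ \lesssim\ E(n,p)\ \lesssim\ \frac e4\cdot\frac{(\ln n)^2}{\ln\frac{\ln n}{np}} .$$

*(c) If $p=c(\ln n)/n$, then*

$$\Bigl(\mu_2^2\log_2\frac{\mu_2}c\Bigr)(\ln n)^2\ \lesssim\ E(n,p)\ \lesssim\ \frac e4\cdot\Bigl(\mu_1^2\ln\frac{\mu_1}c\Bigr)(\ln n)^2 .$$

*(d) If $\ln p/\ln n\to-\beta$, then*

$$\beta\,np\log_2n\ \lesssim\ E(n,p)\ \lesssim\ \frac e4\cdot4np\ln n .$$

*The lower bound in (d) holds for every adaptive pool testing algorithm that always determines $X$. In that regime, therefore, two stages are optimal up to a constant factor depending on $\beta$.*

*Proof:* The upper bounds are Theorem 1, with $r\sim\alpha L$ in (a). The first three lower bounds are Theorem 2. The fourth, and its extension to adaptive algorithms, is the information-theoretic bound with $\log_2(1/p)\sim\beta\log_2n$. ∎

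Theorem 3 contains all of [3, Theorem 4]. Deleting the factor $e/4<1$ gives the four upper bounds stated there, and the lower bounds in (b)–(d) are identical. In (a), the coefficient in [3] is $1-\alpha$ or $\frac12\lfloor1/(2\alpha)\rfloor$, depending on $\alpha$. Neither exceeds $\gamma(\alpha)$: take $k=1$ for the first, and $k=\lfloor1/(2\alpha)\rfloor$ for the second when it is nonzero. For $p=n^{-\beta}$, the constants of [12] are better than those in (d).

The idea of conditioning on an unusually large value of $|X|$ is Knill's [10], and the values of $k$ in Theorem 2 are essentially those of [3]. The proof is shorter for three reasons.

1. Lemma 2 is proved directly, so no linear program is needed.
2. In Lemma 1, the parameter $t$ (the analogue of $m/k^2$ in [3, (29)]) is fixed first, and the size of the matrix is then explicit. This removes the coupled, partly implicit, choices of parameters in [3, Theorem 1].
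3. Inequality (4) bounds $E$ in terms of itself, and Theorem 1 makes its denominator negligible. This removes the minimization over $m$ and the separate treatment of $k=1$.

Finally, the root $\mu_1$ is needed only to match the statement in [3]. In regime (c), the choice $t=\ln(\mu_2/c)$ gives $L+\lambda(e^t-1)=2\mu_2tL$, and (3) yields $E(n,p)\lesssim e\,\mu_2^2\ln(\mu_2/c)\,L^2$. With this choice the upper and lower bounds in (c), like those in (b), differ by the factor $e\ln2<1.89$. We do not determine the exact constants.

## REFERENCES

[1] T. D. Ahle, "Sharp and simple bounds for the raw moments of the binomial and Poisson distributions," arXiv:2103.17027, 2021.

[2] I. O. Bercea, J. B. T. Houen, and R. Pagh, "Daisy Bloom filters," arXiv:2205.14894, 2022.

[3] T. Berger and V. I. Levenshtein, "Asymptotic efficiency of two-stage disjunctive testing," *IEEE Trans. Inform. Theory*, vol. 48, no. 7, pp. 1741–1749, 2002.

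[4] B. H. Bloom, "Space/time trade-offs in hash coding with allowable errors," *Commun. ACM*, vol. 13, pp. 422–426, 1970.

[5] L. Carter, R. Floyd, J. Gill, G. Markowsky, and M. Wegman, "Exact and approximate membership testers," in *Proc. 10th ACM Symp. Theory of Computing*, 1978, pp. 59–65.

[6] M. Dietzfelbinger and R. Pagh, "Succinct data structures for retrieval and approximate membership," arXiv:0803.3693, 2008.

[7] R. Dorfman, "The detection of defective members of large populations," *Ann. Math. Statist.*, vol. 14, pp. 436–440, 1943.

[8] A. G. D'yachkov and V. V. Rykov, "A survey of superimposed code theory," *Probl. Control Inform. Theory*, vol. 12, 1983.

[9] O. Johnson, M. Aldridge, and J. Scarlett, "Performance of group testing algorithms with near-constant tests per item," *IEEE Trans. Inform. Theory*, vol. 65, 2019; arXiv:1612.07122.

[10] E. Knill, "Lower bounds for identifying subset members with subset queries," in *Proc. 6th ACM–SIAM Symp. Discrete Algorithms*, 1995; arXiv:math/9411219.

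[11] V. I. Levenshtein, "A universal bound for a covering in regular posets and its application to pool testing," *Discrete Math.*, vol. 266, 2003.

[12] M. Mézard and C. Toninelli, "Group testing with random pools: Optimal two-stage algorithms," *IEEE Trans. Inform. Theory*, vol. 57, 2011; arXiv:0706.3104.

[13] C. E. Shannon, "A mathematical theory of communication," *Bell Syst. Tech. J.*, vol. 27, pp. 379–423 and 623–656, 1948.
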